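# Online Strategic Classification Under Approximately Known Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier that faces strategic agents must anticipate their movements, which depend on costs that are known approximately at best. Rosenfeld and Rosenfeld showed that a small error in the cost can be ruinous when the classifier is deployed once. We ask whether repeated deployment repairs such an error. We answer this in the mistake-bound model for their family of weighted $\ell_p$ costs, with each of the $d$ weights known to within a factor $1+\varepsilon$ and data separable with margin $\gamma$. For every $p>1$ there is a threshold at $\varepsilon\asymp\gamma$. Below it, polynomially many mistakes suffice. Above it, the optimal deterministic mistake bound grows as $(\varepsilon/\gamma)^{(d-1)/2}$, up to a logarithm and factors depending only on $d$ and $p$. The lower bound holds even for learners that deploy nonlinear classifiers. The case $p=1$ is the only exception: $O(d^2\ln(1/\gamma))$ mistakes suffice with no knowledge of the weights. The upper and lower bounds both rest on a convexification property of the cost's dual norm.

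## 1 Introduction

When a classifier decides who receives a loan or a place at a school, the people it scores have reason to change what it sees. *Strategic classification* (Hardt et al., 2016) models this with a cost function: an agent moves to the cheapest accepted point whenever acceptance is worth the price. The designer rarely knows these prices. Rosenfeld and Rosenfeld (2024) therefore take the cost to be a weighted norm whose weights are only known to lie in given intervals. They prove that when a classifier can be deployed just once, an arbitrarily small error in the weights can destroy its accuracy.

It is tempting to blame this on the single deployment, since an online learner can watch agents respond and correct itself. Indeed, Ahmadi et al. (2021) obtain a polynomial mistake bound when the cost is an unknown multiple of the Euclidean norm. In that case, however, the direction of every manipulation is known. Once the *relative* prices of features are uncertain, the learner sees where an agent landed but not the direction it came from. Ahmadi et al. left this situation open even for weighted $\ell_1$ costs. How accurately must the weights be known for online learning to succeed?

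We show that for every $p>1$, they must be known to roughly within the margin. Let $M_p$ be the optimal deterministic mistake bound when each weight is known to within a factor $1+\varepsilon$. We prove

$$
\Big(\frac{c_p\,\kappa\,\varepsilon}{\gamma}\Big)^{\frac{d-1}{2}}-1\;\le\; M_p\;\le\;\Big(C_p\Big(1+\frac{\varepsilon}{\gamma}\Big)\Big)^{\frac{d-1}{2}}\ln\frac1\gamma ,\qquad \kappa:=\min\{1,d^{1/2-1/p}\}, \tag{1}
$$

where $c_p,C_p>0$ depend only on $p$. We also prove that $M_p$ becomes polynomial once $\varepsilon$ is a small multiple of $\gamma$. In particular, a Euclidean cost whose weights are known to within one percent can force $2^{\Omega(d)}$ mistakes at a constant margin. For $p=1$ the answer is the opposite: $O(d^2\ln(1/\gamma))$ mistakes suffice whatever the weights are.

Our approach starts from the central idea of Rosenfeld and Rosenfeld. A cost affects the outcome of a linear classifier only through one scalar, the dual norm of its weight vector. This term enters concavely on positive examples, and the concavity can be cancelled by regularizing with the dual norm itself. We show that for $p>1$, an *unknown* dual norm can be cancelled by slightly more of a *known* neighboring one. The learner can use this fact to isolate a small unknown part of the cost. The adversary can use it to make exponentially many costs produce the same observations.

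### 1.1 Related work

**Online strategic learning of halfspaces.** The closest work is that of Ahmadi et al. (2021). They treat known $\ell_2$ and weighted $\ell_1$ costs, an unknown multiple of $\ell_2$, and a special case of unknown $\ell_1$ costs. We borrow their surrogate points, their use of binary search, and their invariant that manipulation is positively correlated with the target. Shen et al. (2024) study general *known* norms, under additional hypotheses that they show their algorithms require. Our Section 4 gives polynomial bounds for every known norm, assuming only bounded data and a margin. Balcan and Beyhaghi (2025) handle noise and an unknown Euclidean radius for uniformly distributed data. Dong et al. (2018) and Chen et al. (2020) bound regret under other response models.

**Uncertain manipulations.** Rosenfeld and Rosenfeld (2024) and Alhanouti et al. (2026) optimize against a set of costs offline. Cohen et al. (2024) and Ahmadi et al. (2024) learn online when the manipulation graph belongs to a known class. Their bounds grow with the degree of the graph, which is infinite here. The lower bounds of Ahmadi et al. (2023), Shao et al. (2023) and Hutton et al. (2026) force the learner to search for a hidden index, using specially built graphs and hypothesis classes. Our lower bound follows that pattern, but realizes it with large-margin halfspaces and one norm shared by all agents.

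**Tools from geometry and optimization.** We use the center-of-gravity method, as analyzed through the inequality of Grünbaum (1960). Cutting planes were applied to online learning of halfspaces by Maass and Turán (1994). The net in Section 5 is the one that Dudley (1974) and Bronshtein and Ivanov (1975) introduced for polytope approximation. Algorithm 1 is a quasi-additive perceptron in the sense of Grove et al. (2001).

## 2 Preliminaries

**Notation.** Throughout, $d\ge2$, $0<\gamma\le1/2$, $0<\varepsilon\le1$ and $1/p+1/q=1$. We write $|\cdot|$ for the Euclidean norm, $B$ for its unit ball, and $B_p$ for the unit $\ell_p$ ball. For a compact convex set $K$, let $h_K(w):=\max_{v\in K}w\cdot v$. A point attaining this maximum is a *maximizer of $w$ over $K$*. We use three standard facts (Schneider, 2014, §1.7).

- Every finite, convex, positively homogeneous function equals $h_K$ for a unique $K$.
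- We have $h_{K+N}=h_K+h_N$. For $v\in K$ and $v'\in N$, the sum $v+v'$ is a maximizer over $K+N$ exactly when both terms are maximizers.
- If $h_K$ is differentiable at $w$, then $\nabla h_K(w)$ is the unique maximizer.

**Form of the cost.** Moving from $x$ to $z$ costs $\|z-x\|_K$, where $\|\cdot\|_K$ is a norm with unit ball $K\subseteq B$. Its dual norm is $h_K$. Acceptance is worth $1$. An agent moves to a cheapest accepted point if this costs less than $1$, and stays put if it costs more. Ties are broken arbitrarily.

**The online protocol.** In each round the learner deploys a closed acceptance region $A\subseteq\mathbb R^d$. The adversary then picks an agent $(x,y)\in B\times\{\pm1\}$, who responds with a report $z$. The learner sees only $(z,y)$. It makes a mistake if it accepts a negative agent or rejects a positive one. The cost is the same in all rounds, and there are a unit vector $w^*$ and a threshold $\theta^*$ such that every agent satisfies

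$$y\,(w^*\cdot x-\theta^*)\ge\gamma .$$

We may assume $|\theta^*|\le2$. The learner knows $\gamma$.

**Encoding uncertainty.** For a positive vector $\alpha$, let $K_\alpha:=\operatorname{diag}(\alpha)B_p$. Its dual norm is $h_\alpha(w)=\|\operatorname{diag}(\alpha)w\|_q$. The learner is told that $K$ belongs to a box

$$\mathcal C_p(a,\varepsilon):=\{K_\alpha:\ a_i\le\alpha_i\le(1+\varepsilon)a_i\ \text{ for all } i\}$$

whose members lie in $B$. We write $M_p=M_p(d,\gamma,\varepsilon)$ for the best mistake bound of a deterministic learner, in the worst case over $a$.

### 2.1 Two Properties of the Dual Norm

The first property is the dual norm lemma of Rosenfeld and Rosenfeld (2024), restated to record what the learner observes. Related formulas appear in Sundaram et al. (2021) and Shen et al. (2024).

**Lemma 2.1.** *Let $A=\{z:w\cdot z\ge b\}$. A rejected agent reports $z=x$ and satisfies $w\cdot x+h_K(w)\le b$. An accepted agent reports $z=x+sv$, where $s\in[0,1]$ and $v$ is a maximizer of $w$ over $K$.*

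The second says that one dual norm can convexify the negative of another.

**Lemma 2.2.** *Let $1<p\le\infty$, and suppose $0<\lambda\le\alpha_i/\alpha_i'\le\mu$ for all $i$. If $\Lambda\ge\mu^q/\lambda^{q-1}$, then $\Lambda h_{\alpha'}-h_\alpha$ is convex. Consequently $\Lambda K_{\alpha'}=K_\alpha+N$ for a compact convex set $N=-N$.*

**Corollary 2.3.** *For $1<p\le\infty$, every $K\in\mathcal C_p(a,\varepsilon)$ has the form $\hat K+N$, where $\hat K=(1+\varepsilon)^{1-q}K_a$ is known and $N$ is compact and convex with $0\in N\subseteq\min\{1,q\varepsilon\}B$.*

Proofs are in Appendix A. Lemma 2.2 is much stronger than containment. It says that a translate of $K_\alpha$ fits inside $\Lambda K_{\alpha'}$ while touching any prescribed boundary point.

## 3 The Price of Slightly Wrong Weights

We first show that interaction cannot make up for an error in the weights that is large compared with the margin.

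**Theorem 3.1.** *For every $1<p\le\infty$ there is $c_p>0$ with the following property. Let $H:=(c_p\kappa\varepsilon/\gamma)^{(d-1)/2}$, with $\kappa$ as in (1). There is a box $\mathcal C_p(a,\varepsilon)$ on which every deterministic learner can be forced to make at least $H-1$ mistakes. An adversary who sees each deployed classifier can force every randomized learner to make at least $(H-1)/2$ mistakes in expectation.*

*For $p<2$, the same holds with $d$ replaced, in $H$ and $\kappa$, by any integer $k\in[2,d]$.*

For $p\ge2$ we have $\kappa=1$, so $M_p\ge2^{d-1}-1$ as soon as $\varepsilon\ge4\gamma/c_p$. For $1<p<2$, the last sentence gives $M_p\ge2^{k-1}-1$ with $k=\min\{d,\lfloor(c_p\varepsilon/4\gamma)^{2p/(2-p)}\rfloor\}$. In both cases the blow-up begins at $\varepsilon\asymp\gamma$.

**Why exploration fails.** The proof, in Appendix B, pairs each of many candidate targets $u$ with a cost $K_u$. All of these balls fit inside one body $W$, and $K_u$ touches the boundary of $W$ at the point with normal $u$.

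A classifier that accepts no point of $W$ rejects a positive agent at the origin and learns nothing. For any other classifier, the adversary slides $W$ forward from the negative side until it first meets the acceptance region. Lemma 2.2 then gives, for every $u$, an agent whose best response under $K_u$ is the point of contact. This agent is truly negative unless $u$ is close to the normal at that point. A single report is therefore consistent with all candidates but one.

## 4 Learning When the Cost Is Known to Within the Margin

Even a known cost poses a difficulty. After a false positive, the learner would like to undo the manipulation by replacing $z$ with $z-v$. The agent may have moved only part of the way, so this surrogate can overshoot. Overshooting is harmless when $w^*\cdot v\ge0$. For Euclidean costs, $v$ is parallel to the perceptron's weight vector, which always has this property. For other norms it need not be.

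### 4.1 Controlling the Direction of Manipulation

**Dual norm regularization.** Let $m$ be the sum of past updates, and let $\hat K$ be our estimate of the cost. We choose the classifier in the direction that maximizes

$$m\cdot w-\tfrac12\big(h_{\hat K}(w)+\delta|w|\big)^2 .$$

With this regularizer, agents respond by moving essentially along $m$, which is positively correlated with $w^*$. Algorithm 1 states the rule geometrically. It finds the bias by bisection, since by Lemma 2.1 the cost shifts the effective threshold by a single scalar.

> **Algorithm 1: Perceptron with dual norm regularization**
>
> Set $\delta:=\gamma/5$ and $L:=\hat K+\delta B$. Each classifier is kept until it makes a mistake.
>
> Deploy $\emptyset$ to obtain a positive point $x_0^+$, then $\mathbb R^d$ to obtain a negative point $x_0^-$. Set $m\leftarrow x_0^+-x_0^-$. Repeat:
>
> 1. Let $\ell:=m/\|m\|_L$, and let $w$ be the outer unit normal to $L$ at $\ell$.
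> 2. Set $(b_-,z)\leftarrow(-1,x_0^-)$ and $(b_+,x)\leftarrow(2,x_0^+)$.
> 3. While $b_+-b_->\delta$, deploy the halfspace with normal $w$ and threshold $b=(b_-+b_+)/2$. After a false positive, store $b$ and the report in $(b_-,z)$. After a false negative, store them in $(b_+,x)$.
> 4. Let $g:=z-x+3\delta w$ and $c:=\min\{1,(w\cdot g)/(w\cdot\ell)\}$. Set $m\leftarrow m+c\ell-g$.

**Theorem 4.1.** *Let $\hat K\subseteq B$ be a strictly convex unit ball, with maximizers $\hat v(w)$. Suppose there is an unknown $\tau\in[0,1]$ such that $|v-\tau\hat v(w)|\le\gamma/5$ whenever $w\ne0$ and $v$ is a maximizer of $w$ over $K$. Then Algorithm 1 makes $O(\gamma^{-4}\ln(1/\gamma))$ mistakes.*

### 4.2 Costs with Ties

When the unit ball has flat faces, as for $p=\infty$, agents may choose among several directions. A different rule selects a classifier whose maximizer over $\hat K$ is unique.

**Theorem 4.2.** *Suppose $K=\hat K+N$, where $\hat K$ and $N$ are compact convex sets containing $0$, the set $\hat K$ is known, and $N\subseteq(\gamma/7)B$. Then a deterministic learner using halfspaces makes $O(d\gamma^{-2}\ln(1/\gamma))$ mistakes.*

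Taking $N=\{0\}$ covers every known norm. The hardness in Section 3 is therefore due to uncertainty about the cost.

**Corollary 4.3.** *If $1<p\le\infty$ and $\varepsilon\le\gamma/(10q)$, then $M_p=O(d\gamma^{-2}\ln(1/\gamma))$. If also $p<\infty$, then $O(\gamma^{-4}\ln(1/\gamma))$ mistakes suffice, even when $a$ is known only up to a positive scalar.*

Proofs are in Appendix C.

## 5 Matching the Lower Bound

For larger $\varepsilon$, the learner does not need to identify the cost. It only needs one point: a maximizer $v^*$ of the *target* $w^*$ over $K$. By Lemma 2.1, every false negative satisfies $w\cdot(x+v^*)\le b$, whichever way the agent would actually have moved. Given $v^*$, each mistake thus yields a linear constraint on the target. What remains is to guess $v^*$ economically.

### 5.1 Guessing a Point on a Sphere

Guessing $v^*$ to accuracy $\gamma$ takes about $\gamma^{-d}$ attempts. We instead use a guess that moves with the classifier, which amounts to adding a quadratic regularizer on the positive examples. The error of the guess then enters only through its square, and one degree of freedom is absorbed by rescaling the target.

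**Theorem 5.1.** *Let $\gamma\le\sigma\le1$. Suppose $K=\hat K+N$, where $\hat K$ is known and is either $\{0\}$ or a weighted $\ell_p$ ball with $p>1$, and $N$ is compact and convex with $0\in N\subseteq\sigma B$. Then a deterministic learner using halfspaces makes at most $(C\sigma/\gamma)^{(d-1)/2}\ln(1/\gamma)$ mistakes, for an absolute constant $C$.*

By Corollary 2.3 we may take $\sigma=\max\{\gamma,\min\{1,q\varepsilon\}\}$. Together with Theorem 3.1, this proves (1).

Taking $\hat K=\{0\}$ and $\sigma=1$ covers a completely unknown norm. Comparing with Theorem 3.1 at $p=2$ and $\varepsilon=1$, the optimal bound in that case is $(\Theta(1/\gamma))^{(d-1)/2}$, up to a factor $\ln(1/\gamma)$.

### 5.2 The Exceptional Case $p=1$

For weighted $\ell_1$ costs, $v^*$ can be taken on one of $2d$ known rays. If the learner freezes its coefficient along that ray, the unknown length of $v^*$ cancels from every constraint.

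**Theorem 5.2.** *Suppose $K\subseteq B$ is a weighted $\ell_1$ ball with arbitrary unknown weights. Then a deterministic learner using halfspaces makes $O(d^2\ln(1/\gamma))$ mistakes. Another makes $O(d\gamma^{-4})$ mistakes using $O(d)$ arithmetic operations per round.*

Both theorems are proved in Appendix D.

## 6 Conclusion

For weighted $\ell_p$ costs with $p>1$, a deterministic online learner needs the relative prices of features to about the precision of the margin. With less precision, the number of mistakes grows with exponent $(d-1)/2$, and nonlinear classifiers do not improve this exponent. Weighted $\ell_1$ costs require no such knowledge.

Some quantitative gaps remain. The two sides of (1) differ by a logarithm and by the constant in the base, and for $p<2$ also by $\kappa$. We do not claim that our polynomial bounds are optimal, and we bound running time only in Theorem 5.2.

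## Impact Statement

This work is theoretical. It assumes separable data and exactly rational agents who share one cost. The lower bound is a worst-case statement about deterministic learners, or about arrivals that may depend on the deployed classifier. It does not cover independently sampled agents, or an adversary who must commit before the learner randomizes. Our algorithms learn from errors that fall on people, and a mistake bound does not measure how that burden is distributed.

## Appendix A. Proofs of the Dual Norm Lemmas

**Proof of Lemma 2.1.** The points reachable at cost at most $s$ form the set $x+sK$, whose highest score is $w\cdot x+sh_K(w)$. If $w\cdot x+h_K(w)>b$, then $A$ can be reached at cost less than $1$, so the agent is accepted. This proves the first claim.

If an accepted agent does not move, take $s=0$. If it pays $s\in(0,1]$, minimality of $s$ gives $w\cdot x+sh_K(w)=b\le w\cdot z$. Hence $v=(z-x)/s\in K$ is a maximizer. ∎

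**Proof of Lemma 2.2.** Let $f=\Lambda h_{\alpha'}-h_\alpha$. If $q=1$, then $f(w)=\sum_i(\Lambda\alpha'_i-\alpha_i)|w_i|$ has nonnegative coefficients and is convex.

Let $1<q<\infty$. At a point $w$ with no zero coordinate, and for a direction $\xi$, put

$$S_0=\sum_i\alpha_i^q|w_i|^q,\qquad S_1=\sum_i\alpha_i^q|w_i|^{q-2}w_i\xi_i,\qquad S_2=\sum_i\alpha_i^q|w_i|^{q-2}\xi_i^2 .$$

Differentiating $h_\alpha=S_0^{1/q}$ twice gives

$$
\begin{aligned}
\xi^\top\nabla^2h_\alpha(w)\,\xi&=(q-1)\,h_\alpha(w)^{1-q}\,\big(S_2-S_1^2/S_0\big)\\
&=(q-1)\,h_\alpha(w)^{1-q}\min_{c\in\mathbb R}\sum_i\alpha_i^q|w_i|^{q-2}(\xi_i-cw_i)^2 .
\end{aligned}
$$

Since $h_\alpha\ge\lambda h_{\alpha'}$ and $\alpha_i\le\mu\alpha_i'$, this is at most $\lambda^{1-q}\mu^q$ times the same nonnegative expression for $\alpha'$. Thus $\nabla^2f(w)\succeq0$.

Now take a line that misses the origin and lies in no coordinate hyperplane. On this line $f$ is $C^1$, and its second derivative is nonnegative outside a finite set. So $f$ is convex on the line. Pairs of points spanning such lines are dense, so $f$ is convex by continuity. Being even and positively homogeneous, it equals $h_N$ for some $N=-N$. ∎

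**Proof of Corollary 2.3.** Let $K=K_\alpha$. The ratios $a_i/\alpha_i$ lie in $[(1+\varepsilon)^{-1},1]$. By Lemma 2.2, $(1+\varepsilon)^{q-1}K_\alpha$ is the sum of $K_a$ and a symmetric compact convex set. Rescaling gives $K=\hat K+N$ with $0\in N$. Since $h_a\ge h_\alpha/(1+\varepsilon)$,

$$h_N(w)\le\big(1-(1+\varepsilon)^{-q}\big)h_\alpha(w)\le\min\{1,q\varepsilon\}\,|w| .\qquad∎$$

## Appendix B. Proof of Theorem 3.1

Set

$$r=\frac1{16},\qquad \eta=\frac{\varepsilon}{4q},\qquad \beta=\frac1{48q^2},\qquad c_p=\frac{\beta^4}{96\cdot192^2}.$$

We may assume $H>1$, which implies $2\gamma\le r$.

Let $K_\circ=a_\circ B_p$, with $a_\circ$ chosen so that $\max_{v\in K_\circ}|v|=r$. Then $\rho:=a_\circ d^{1/2-1/p}=r\kappa$. Let $a=a_\circ e^{-\eta}\mathbf 1$. Because $e^{2\eta}\le e^{\varepsilon/2}\le1+\varepsilon$, the box $\mathcal C_p(a,\varepsilon)$ contains every $K_\alpha$ with

$$e^{-\eta}\le\alpha_i/a_\circ\le e^{\eta}\quad\text{for all } i. \tag{2}$$

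All members of the box lie in $2rB$. Put $\bar u=\mathbf 1/\sqrt d$ and $\sigma=\varepsilon\rho$, and define

$$W:=(1+\varepsilon)K_\circ+\sigma B-2\sigma\bar u\ \subseteq\ 5rB .$$

Let $U_0$ be the set of unit vectors with positive coordinates such that $u_i/u_j\le e^\beta$ for all $i,j$. For $u\in U_0$, both $\sqrt d\,u_i$ and $d^{1/q}u_i/\|u\|_q$ lie in $[e^{-\beta},e^\beta]$. In particular $u\cdot\bar u\ge1/2$.

### B.1 One cost for each target

**Lemma B.1.** *For every $u\in U_0$ there are $K_u\in\mathcal C_p(a,\varepsilon)$ and a compact convex set $D_u$ such that $W=K_u+D_u+\sigma B$ and $-\sigma u$ is a maximizer of $u$ over $D_u$. In particular, $K_u\subseteq W$ and $h_W(u)=h_{K_u}(u)\le2r$.*

*Proof.* Let $v=\nabla h_{K_\circ}(u)$, and let

$$z=\nabla h_W(u)=(1+\varepsilon)v+\sigma u-2\sigma\bar u .$$

The coordinate $v_i=a_\circ(u_i/\|u\|_q)^{q-1}$ is within a factor $e^{(q-1)\beta}$ of $\rho/\sqrt d$. Hence $X_i=\rho u_i/v_i$ and $Y_i=\rho\bar u_i/v_i$ lie in $[e^{-q\beta},e^{q\beta}]$, and

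$$|z_i/v_i-1|=\varepsilon\,|1+X_i-2Y_i|\le3\varepsilon(e^{q\beta}-1)\le6\varepsilon q\beta=\eta/2 .$$

Therefore $z_i/v_i\in[e^{-\eta},e^\eta]$. Define $\alpha$ by

$$\alpha_i^q:=z_i\,(u\cdot z/u_i)^{q-1}.$$

The right side is nondecreasing in the positive vector $z$ and homogeneous of degree $q$. It equals $a_\circ^q$ when $z$ is replaced by $v$. So (2) holds, and we set $K_u:=K_\alpha$. Moreover $h_\alpha(u)^q=\sum_i\alpha_i^qu_i^q=(u\cdot z)^q$, which gives

$$\nabla h_\alpha(u)_i=\alpha_i^q\,u_i^{q-1}/h_\alpha(u)^{q-1}=z_i .$$

Since $e^{(2q-1)\eta}\le1+\varepsilon$, Lemma 2.2 gives $(1+\varepsilon)K_\circ=K_u+N$. Put $D_u=N-2\sigma\bar u$. Then $W=K_u+D_u+\sigma B$, and the function $h_{D_u}=h_W-h_{K_u}-\sigma|\cdot|$ has gradient $z-z-\sigma u=-\sigma u$ at $u$. The last two claims follow from $0\in D_u+\sigma B$ and $h_{D_u}(u)=-\sigma$. ∎

### B.2 One observation for almost all targets

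*Instance $u$* has cost $K_u$ and target $(w^*,\theta^*)=(u,-\gamma)$. In it, the origin is a legal positive agent, and any $x\in B$ with $u\cdot x\le-2\gamma$ is a legal negative agent. Let $\Delta:=\sqrt{6\gamma/\sigma}$.

**Lemma B.2.** *For every closed $A$ there are an observation $(z,y)$, on which $A$ errs, and a unit vector $n$, with the following property. For every $u\in U_0$ with $|u-n|\ge\Delta$, some legal agent of instance $u$ produces this observation.*

*Proof.* For $0\le t\le6r$, let $W_t=W-t\bar u$. These sets lie in $11rB\subseteq B$. In the first two cases below, $n$ is arbitrary.

*Case 1: $A\cap W=\emptyset$.* Since $K_u\subseteq W$, a positive agent at the origin cannot reach $A$ at cost at most $1$. The observation is $(0,+1)$.

*Case 2: $A$ contains a point $z$ of $W_{6r}$.* Then $u\cdot z\le2r-3r\le-2\gamma$ for every $u\in U_0$. A negative agent at $z$ is legal and does not move. The observation is $(z,-1)$.

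*Case 3: neither holds.* By compactness there is a largest $t\in[0,6r]$ with $A\cap W_t\ne\emptyset$, and $t<6r$. By maximality, $A$ misses the interior of $W_t$. Let $z$ be the lexicographically last point of $A\cap W_t$, and let $n$ be an outer unit normal to $W_t$ at $z$. Neither depends on $u$. The observation is $(z,-1)$.

Fix $u$ with $|u-n|\ge\Delta$. The point $z+t\bar u$ maximizes $n$ over $K_u+D_u+\sigma B$, so

$$z=v+g+\sigma n-t\bar u\qquad\text{for some } v\in K_u,\ g\in D_u .$$

It follows that $z-v+K_u\subseteq W_t$. Place a negative agent at $x=z-(1-\gamma)v$, which lies in $W_t$. It is legal, because

$$u\cdot x=u\cdot g+\sigma\,u\cdot n-t\,u\cdot\bar u+\gamma\,u\cdot v\le-\sigma(1-u\cdot n)+\gamma=-\tfrac\sigma2|u-n|^2+\gamma\le-2\gamma .$$

This agent can reach $z$ at cost at most $1-\gamma$. Any point $z'$ that costs less than $1-\gamma$ satisfies

$$\|z'-(z-v)\|_{K_u}\le\|z'-x\|_{K_u}+\gamma<1 .$$

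Such a point is interior to $W_t$ and is not accepted. So $z$ is a cheapest accepted point, and the agent strictly prefers moving there to staying. ∎

The construction does not need adversarial tie-breaking. Every cheapest accepted point lies in $A\cap W_t$, so agents who break ties lexicographically report $z$.

### B.3 Counting the targets

Let $U$ be a maximal subset of $U_0$ whose points are pairwise at least $2\Delta$ apart. Every point of the cube $Q=d^{-1/2}[1,1+\beta]^d$ has norm at most $2$ and direction in $U_0$. By maximality, $Q$ is covered by $|U|$ cylinders of radius $4\Delta$ and height $4$, with axes along the elements of $U$.

The unit ball of $\mathbb R^{d-1}$ has volume at most $(2\pi e/(d-1))^{(d-1)/2}\le(6/\sqrt d)^{d-1}$. Comparing volumes gives

$$|U|\ \ge\ \frac{\beta}{4\sqrt d}\Big(\frac{\beta}{24\Delta}\Big)^{d-1}\ \ge\ \Big(\frac{\beta^2}{192\,\Delta}\Big)^{d-1}=H .$$

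Run the learner on the observations supplied by Lemma B.2. It errs in every round. Say that a round *spoils* $u$ if $|u-n|<\Delta$. Each round spoils at most one element of $U$. Until $u$ is spoiled, the run is a legal run of instance $u$.

Some $u$ survives $|U|-1$ rounds, which proves the deterministic bound. For a randomized learner, draw $u$ uniformly from $U$, independently of the learner's coins. It survives the first $j$ rounds with probability at least $1-j/|U|$. Summing over $j$ gives at least $(|U|-1)/2$ expected mistakes.

Finally, let $p<2$ and $2\le k\le d$. Define $\bar u$, $U_0$ and $\rho$ using only the first $k$ coordinates, so that $\rho=rk^{1/2-1/p}$. Keep $K_\circ$, $B$ and $W$ in $\mathbb R^d$. In Lemma B.1, set $\alpha_i=a_\circ$ for $i>k$. The vectors $v$, $z$ and $\nabla h_\alpha(u)$ all vanish on those coordinates, so the lemma still holds. Lemma B.2 is unchanged, and the volume comparison takes place in $\mathbb R^k$. ∎

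## Appendix C. Proofs of the Polynomial Bounds

### C.1 Proof of Theorem 4.1

Consider an iteration that starts with $w^*\cdot m>0$, and write $G=c\ell-g$ for its update. We claim that

$$w^*\cdot G\ge\gamma,\qquad w\cdot G\le0,\qquad |G|\le5. \tag{3}$$

Since $\ell$ maximizes $w$ over $\hat K+\delta B$, we have $\ell=\hat v(w)+\delta w$. In particular $w\cdot\ell\ge\delta$. Also $w^*\cdot\ell>0$.

By Lemma 2.1, the bisection maintains $w\cdot z\ge b_-$ and $w\cdot x+h_K(w)\le b_+$. Here $x$ is a true positive point, and $z=x^-+sv$ for a true negative point $x^-$, some $s\in[0,1]$, and a maximizer $v$ of $w$ over $K$. By hypothesis $|v-\tau\ell|\le2\delta$.

When the bisection ends,

$$w\cdot g\ge h_K(w)-\delta+3\delta=w\cdot v+2\delta\ge\tau\,w\cdot\ell .$$

Hence $\tau\le c\le1$, and $w\cdot G\le0$ by the definition of $c$. Next,

$$w^*\cdot g\le-2\gamma+s\,w^*\cdot v+3\delta\le-2\gamma+\tau\,w^*\cdot\ell+5\delta\le c\,w^*\cdot\ell-\gamma .$$

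Lastly, $|G|\le(1+\delta)+2+1+3\delta\le5$. This proves (3).

Let $\mu=\|m\|_L$ and $\mu'=(\mu^2+25/\delta^2)^{1/2}$. Write $m+G=\mu\hat v(w)+(\mu\delta w+G)$. The first term lies in $\mu'\hat K$. By (3), the second has length at most $\mu'\delta$. Therefore

$$\|m+G\|_L^2\le\|m\|_L^2+25/\delta^2 .$$

The initial vector satisfies $w^*\cdot m\ge2\gamma$ and $\|m\|_L\le2/\delta$. By induction, the $k$-th value of $m$ satisfies

$$k\gamma\le w^*\cdot m\le|m|\le2\|m\|_L\le10\sqrt k/\delta .$$

So $k\le2500/\gamma^4$. Initialization costs at most two mistakes, and each iteration costs at most $\lceil\log_2(3/\delta)\rceil$. ∎

### C.2 Proof of Theorem 4.2

Let $\delta=\gamma/7$ and $\zeta=\delta^2/24$. The learner maintains a set $V\subseteq\mathbb R^{d+1}$, initially $2B\times[-3,3]$. Expectations below are over $(w',b')$ uniform on $V$. The learner picks $v\in\hat K$ maximizing

$$F(v)=\mathbb E\,\max\{0,\,w'\cdot v+\delta\}+\zeta|v|^2 .$$

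Let $S=\{(w',b')\in V:w'\cdot v>-\delta\}$, and put

$$w=\mathbb E[\mathbf 1_S\,w']+2\zeta v,\qquad b=\mathbb E[\mathbf 1_S\,b'] .$$

The learner deploys $\{z:w\cdot z\ge b+h_{\hat K}(w)\}$ until it errs.

*Properties of $v$.* For every $v'\in\hat K$,

$$F(v)\ge F(v')\ge\mathbb E[\mathbf 1_S(w'\cdot v'+\delta)]+\zeta|v'|^2=F(v)+w\cdot(v'-v)+\zeta|v'-v|^2 .$$

So $v$ is the unique maximizer of $w$ over $\hat K$. Also $\delta=F(0)\le F(v)\le3\Pr(S)+\zeta$, which gives $\Pr(S)\ge\delta/4$.

*The update.* After a mistake $(z,y)$, let $\tilde x=z$ if $y=+1$ and $\tilde x=z-v$ if $y=-1$. Then $|\tilde x|\le3$. Lemma 2.1 and $h_K\ge h_{\hat K}$ give $y(w\cdot\tilde x-b)\le0$. Define $X=y(w'\cdot\tilde x-b')$. The learner deletes $S\cap\{X\le2\delta\}$ from $V$.

*Progress.* We have $X\ge-9$ and $\mathbb E[X\mid S]\le6\zeta/\Pr(S)\le\delta$. If $\pi=\Pr(X\le2\delta\mid S)$, then $\delta\ge2\delta(1-\pi)-9\pi$, so $\pi\ge\delta/10$. Each mistake thus deletes at least a $\delta^2/40$ fraction of $V$.

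*The target survives.* Let $(w',b')$ be within distance $\delta/4$ of $(w^*,\theta^*)$, and suppose it lies in $S$. Then $w^*\cdot v\ge-2\delta$. If $y=-1$, uniqueness of $v$ gives $z=x+s(v+v'')$ with $v''\in N$. Hence

$$w^*\cdot\tilde x=w^*\cdot x-(1-s)\,w^*\cdot v+s\,w^*\cdot v''\le\theta^*-\gamma+3\delta .$$

If $y=+1$, then $\tilde x=x$. In both cases $y(w^*\cdot\tilde x-\theta^*)\ge4\delta$. Since $|(\tilde x,-1)|\le4$, we get $X\ge3\delta$, and the point is not deleted.

So $V$ always contains a ball of radius $\delta/4$, and it starts inside a ball of radius $4$. There are at most $40\delta^{-2}(d+1)\ln(16/\delta)$ mistakes. ∎

### C.3 Proof of Corollary 4.3

The first claim follows from Corollary 2.3 and Theorem 4.2.

For the second, rescale $a$ so that $\hat K:=K_a$ has circumradius $1$. The true weights satisfy $\alpha_i/(\tau a_i)\in[1,1+\varepsilon]$ for some $\tau>0$. Since $\tau\hat K\subseteq K\subseteq B$, we have $\tau\le1$. For $w\ne0$,

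$$\nabla h_\alpha(w)_i=\operatorname{sign}(w_i)\,\alpha_i^q\,|w_i|^{q-1}/h_\alpha(w)^{q-1}.$$

So each coordinate of $\nabla h_\alpha(w)$ is the corresponding coordinate of $\tau\nabla h_a(w)$ times a factor in $[(1+\varepsilon)^{1-q},(1+\varepsilon)^q]$. The two vectors therefore differ by at most $e^{q\varepsilon}-1\le2q\varepsilon\le\gamma/5$, and Theorem 4.1 applies. ∎

## Appendix D. Proofs of the Cutting-Plane Bounds

Grünbaum (1960) proved that a closed halfspace containing the centroid of a convex body contains at least a $1/e$ fraction of its volume. The *centroid method* starts from a convex body $P$ and proposes the centroid $\xi$ of the current body. On receiving a vector $G$, it keeps only the points $\xi'$ with $G\cdot(\xi'-\xi)\ge0$.

**Lemma D.1.** *Let $P$ have dimension $k$ and diameter at most $D$. Let $\xi^*\in P$ and $0<\mu\le D\Gamma$. If every cut satisfies $|G|\le\Gamma$ and $G\cdot(\xi^*-\xi)\ge\mu$, then there are at most $3k\ln(D\Gamma/\mu)$ cuts.*

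*Proof.* Let $\lambda=\mu/(D\Gamma)$. The set $\xi^*+\lambda(P-\xi^*)$ survives every cut. After $T$ cuts we therefore have $\lambda^k\le(1-1/e)^T$, and $\ln\frac{e}{e-1}>\frac13$. ∎

Both learners below try a finite list of guesses in turn. For each guess they start afresh and cut after every mistake. They abandon the guess once its mistakes exceed the bound $T$ of Lemma D.1. A correct guess is never abandoned, so the total is at most $T+1$ times the length of the list.

### D.1 Proof of Theorem 5.1

*The guesses.* A guess consists of a closed orthant $O$ and a point $o$ from a $\sqrt{\sigma\gamma}$-net of the sphere of radius $2\sigma$. Put $\nu=\frac12\sqrt{\gamma/\sigma}$. By comparing volumes in a shell, a maximal $\nu$-separated subset of the unit sphere has size at most

$$\frac{(1+\nu/2)^d-(1-\nu/2)^d}{(\nu/2)^d}\le2d\,(1+2/\nu)^{d-1}\le2d\,(25\sigma/\gamma)^{(d-1)/2}.$$

So there are at most $2^{d+1}d\,(25\sigma/\gamma)^{(d-1)/2}$ guesses.

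*The learner for one guess.* Let $P=(O\cap4B)\times[-10,10]$. At the centroid $\xi=(w,b)$, deploy $\{z:w\cdot z\ge b+h_{\hat K}(w)\}$. The vector $w$ is interior to $O$. Its maximizer $\hat v$ over $\hat K$ is therefore unique and lies in $O$. Cut with

$$G=\begin{cases}(z+o-\sigma w,\ -1)&\text{after a false negative,}\\ (\hat v-z,\ 1)&\text{after a false positive.}\end{cases}$$

In both cases $|G|\le8$.

*The correct guess.* Let $v^*$ maximize $w^*$ over $N$. Since $|v^*|\le\sigma$, there is $t\in[1,3]$ such that $o^*:=v^*+\sigma tw^*$ has norm $2\sigma$. Put

$$\omega=tw^*,\qquad b^*=t\theta^*+h_N(\omega),\qquad \xi^*=(\omega,b^*).$$

Take a guess with $w^*\in O$ and $|o-o^*|\le\sqrt{\sigma\gamma}$. Then $\xi^*\in P$.

*False negatives.* Here $z=x$, and Lemma 2.1 gives $w\cdot(x+v^*)\le w\cdot x+h_N(w)\le b$. The margin gives $\omega\cdot(x+v^*)\ge b^*+\gamma$. Subtracting,

$$(\omega-w)\cdot(x+v^*)-(b^*-b)\ge\gamma .$$

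Since $v^*=o^*-\sigma\omega$, replacing $v^*$ by $o-\sigma w$ changes the left side by

$$(\omega-w)\cdot(o-o^*)+\sigma|\omega-w|^2\ \ge\ -\frac{|o-o^*|^2}{4\sigma}\ \ge\ -\frac\gamma4 .$$

Hence $G\cdot(\xi^*-\xi)\ge3\gamma/4$.

*False positives.* Here $z=x+s(\hat v+v')$ with $v'\in N$ and $s\in[0,1]$. Both $\omega$ and $\hat v$ lie in $O$, so $\omega\cdot\hat v\ge0$. Therefore

$$\omega\cdot(z-\hat v)=\omega\cdot x-(1-s)\,\omega\cdot\hat v+s\,\omega\cdot v'\le b^*-\gamma .$$

Acceptance gives $w\cdot(z-\hat v)\ge b$. Subtracting, $G\cdot(\xi^*-\xi)\ge\gamma$.

The diameter of $P$ is less than $22$, so Lemma D.1 gives $T\le3(d+1)\ln(240/\gamma)$. Multiplying by the number of guesses, and absorbing the factors that depend only on $d$ into $C^{(d-1)/2}$, completes the proof. ∎

### D.2 Proof of Theorem 5.2

A guess is one of the $2d$ signed coordinate vectors $f$. For this guess, let

$$P=\{(w,b):\ w\cdot f=1,\ |w|\le3/\gamma,\ |b|\le7/\gamma\}.$$

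This set has dimension $d$ and diameter at most $16/\gamma$. At the centroid $\xi=(w,b)$, deploy $\{z:w\cdot z\ge b\}$. After a mistake $(z,y)$, cut with $G=y\,(z,-1)$, which has norm at most $3$.

Let $v^*$ be a vertex of $K$ that maximizes $w^*$. The correct guess is $f=v^*/|v^*|$, for which $w^*\cdot f>0$. Put $w'=w^*+(\gamma/2)f$. Since $h_K(w)=\max_i\alpha_i|w_i|$ and we have only increased a largest term, $v^*$ also maximizes $w'$. Define

$$t=\frac1{w'\cdot f}\in\Big[\frac45,\frac2\gamma\Big],\qquad \omega=tw',\qquad b^*=t\theta^*+h_K(\omega).$$

Then $\xi^*=(\omega,b^*)\in P$. Every agent satisfies $y(\omega\cdot x-t\theta^*)\ge t\gamma/2\ge\gamma/3$.

After a false negative we have $z=x$, and

$$w\cdot(x+v^*)\le b,\qquad \omega\cdot(x+v^*)\ge b^*+\gamma/3 .$$

Since $\omega\cdot f=w\cdot f=1$, we have $(\omega-w)\cdot v^*=0$. Subtracting therefore gives $G\cdot(\xi^*-\xi)\ge\gamma/3$.

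After a false positive, $w\cdot z\ge b$ and $\omega\cdot z\le\omega\cdot x+h_K(\omega)\le b^*-\gamma/3$. This gives the same inequality. By Lemma D.1, $T\le3d\ln(144/\gamma^2)$, and the first claim follows.

For the second claim, start each guess at $\xi=(f,0)$. After a mistake, add $(\gamma/27)G'$ to $\xi$, where $G'$ is $G$ with its coordinate along $f$ set to zero. This preserves $w\cdot f=1$, which is the only property of $\xi$ that the inequalities above use. For the correct guess, each mistake lowers $|\xi-\xi^*|^2$ by at least

$$2\cdot\frac{\gamma}{27}\cdot\frac\gamma3-9\Big(\frac{\gamma}{27}\Big)^2=\frac{\gamma^2}{81}.$$

Initially $|\xi-\xi^*|^2\le256/\gamma^2$. So each of the $2d$ guesses can be abandoned after $O(\gamma^{-4})$ mistakes. ∎
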